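# Solving Variational Inequalities from Top-k, Low-Rank and Sign Messages, without Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed methods for variational inequalities combine contractive compressors with error feedback, both on the devices and on the server. In minimization the server can do without its buffer, because a compressed gradient is still a descent direction. We ask whether a monotone variational inequality with condition number $\kappa$ can also be solved from compressed operator values alone.

If only the contraction parameter $\delta$ is known, this takes $\kappa^{\Omega(\sqrt\delta)}$ messages for large $\kappa$. We show that for Top$k$, low-rank and sign compression the exponent is exponentially smaller. A method with power-law negative momentum, **PLM**, needs $(2\delta\kappa)^{O(\log 2\delta)}\log\frac1\varepsilon$ messages in any dimension. The exponent is governed by the norm of the Hilbert transform in a geometry attached to the compressor. Even the bare signs of the operator suffice for a quasi-polynomial bound.

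We also prove that the logarithm in the exponent is necessary for PLM, that compressed gradient descent-ascent can need exponentially small steps, and that under the Minty condition no deterministic method has a dimension-free guarantee from Top$k$ messages alone.

## 1 Introduction

### 1.1 Variational inequalities and compressed communication

Variational inequalities (VIs) cover minimization, saddle point problems and games. When they are solved on many devices, messages are often shortened by a *contractive compressor*, a map $C$ with
$$\|C(v)-v\|^2\le(1-1/\delta)\|v\|^2. \tag{1}$$
Top$k$, truncated SVD and the scaled sign are the standard examples. Beznosikov, Richtárik, Diskin, Ryabinin and Gasnikov [1] gave the first VI method for this class, MASHA2. They analyzed it in the strongly monotone, monotone and non-monotone (Minty) cases.

### 1.2 Two kinds of error buffers

MASHA2 uses error feedback [3, 4]: each sender stores what it failed to transmit and adds this to its next message. The devices have a clear reason to do so, since an average of several compressed gradients can point uphill [2].

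That reason does not apply to the server, which compresses one averaged vector. In minimization, gradient descent with a single compressed gradient converges linearly without any buffer [2]. The proof uses the decrease of the objective, and a VI has no objective.

### 1.3 Towards methods without error feedback for VIs

Can a VI be solved if only $C(F(z))$ is seen and the remainder is discarded? The question also arises when the remainder is never computed, for example when players only know in which direction each of their variables should move.

The closest published guarantee we know treats (1) as a relative error. Vasin et al. [5] show that Extra Gradient converges linearly when this error is $O(\kappa^{-1/2})$. For Top$k$, this allows dropping only an $O(1/\kappa)$ fraction of the coordinates.

In the other direction, a lower bound of Chen et al. [6] implies that no analysis based on (1) alone can beat $\Omega\big((\kappa/\sqrt\delta)^{\sqrt\delta/2}\big)$; see Appendix B. To go further, one has to use what the compressor actually does.

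## 2 Summary of Contributions

> *We solve monotone VIs from Top$k$, low-rank or sign messages, at every compression level and without error feedback, with a complexity whose exponent is $O(\log 2\delta)$.*

Appendix A collects the results in a table.

### 2.1 Theoretical complexity results

Each of these compressors is a subgradient of half a squared norm. Theorem 4.2 gives the rate $K^{-1/(8H)}$, where $H$ is the norm of the discrete Hilbert transform on sequences with values in that normed space. For all our examples $H=O(\log2\delta)$. The separation from general contractive compressors is therefore $\log\delta$ against $\sqrt\delta$ in the exponent.

### 2.2 Bare signs

Theorem 4.4 uses one bit per coordinate and no magnitudes. It reaches residual $\varepsilon$ in $\exp\big(O(\log^2(2dLR/\varepsilon))\big)$ iterations.

### 2.3 Negative results

Compressed gradient descent-ascent with a constant step needs $\exp(\Omega(\sqrt\kappa))$ iterations (Theorem 4.1). The stability threshold for the momentum parameter of PLM has order exactly $1/\log d$ for the scaled sign (Theorem 4.5). The Minty guarantee of MASHA2 has no deterministic analogue for raw Top$k$ messages (Theorem 4.6).

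### 2.4 Bidirectional compression

The devices can additionally use unbiased compressors. This changes the stepsize and leaves the exponent unchanged (Appendix D.4).

### 2.5 Origin of the techniques

Negative momentum for VIs is used in [7, 1]. Our weights are those of the Grünwald–Letnikov fractional derivative [8], and the enlarged stability region of linear fractional systems is classical [9]. Summing monotonicity inequalities over pairs of times is the multiplier method of Zames and Falb [10].

The Hilbert transform bounds for Schatten classes are known [11]. We include proofs by the arguments of [12, 13, 14] in order to track the constants. Theorem 4.1 is in the spirit of the slow examples for fictitious play [15]. The main new ingredient is the link between a compressor and the Hilbert transform in its norm.

## 3 Problem Formulation and Assumptions

### 3.1 Problem formulation

As in [1], we consider the unconstrained distributed VI:
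$$\text{find } z^*\in\mathbb R^d \text{ with } F(z^*)=0,\qquad F=\frac1M\sum_{m=1}^MF_m.$$
We assume that a solution exists. The norm $\|\cdot\|$ is Euclidean. Each compressor below comes with a second norm $\|\cdot\|_X$, and ties may be broken arbitrarily.

**Example 3.1 (Top$k$).** Keep the $r$ coordinates of largest magnitude. Here $\|v\|_X=\|C(v)\|$ and $\delta=d/r$.

**Example 3.2 (Low rank).** View $v$ as a matrix with $n$ singular values and keep the largest $r$. Here $\|v\|_X=\|C(v)\|$ and $\delta=n/r$.

**Example 3.3 (Scaled sign).** Let $C(v)=\frac{\|v\|_1}{d}\operatorname{sign}v$. Here $\|v\|_X=\|v\|_1/\sqrt d$ and $\delta=d$. Applying the same rule to the singular values gives the scaled polar factor, with $\delta=n$.

**Example 3.4 (Blocks).** Apply one of the above to each block of coordinates. Here $\|v\|_X^2=\sum_m\|v_m\|_{X_m}^2$ and $\delta=\max_m\delta_m$. This covers layer-wise compression, and games in which every player compresses its own gradient.

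### 3.2 Assumptions

**Assumption 3.5 (Lipschitzness).** The operator $F$ is $L$-Lipschitz.

**Assumption 3.6 (Monotonicity).** One of the following holds for all $z,z'$.

- **(SM)** $\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2$ with $\mu>0$. We put $\kappa=L/\mu$.
- **(M)** The same inequality holds with $\mu=0$.
- **(NM)** $\langle F(z),z-z^*\rangle\ge0$.

**Assumption 3.7 (Compressor).** There are a norm $\|\cdot\|_X$ with dual $\|\cdot\|_*$ and numbers $\delta\ge1$, $\theta\in(0,1]$ such that
$$\delta^{-1/2}\|v\|\le\|v\|_X\le\|v\|,\qquad \langle C(v),v\rangle\ge\theta\|v\|_X^2,\qquad\|C(v)\|_*\le\|v\|_X .$$

It follows that $\|v\|\le\|v\|_*\le\sqrt\delta\|v\|$. Examples 3.1–3.4 satisfy (1), and they satisfy Assumption 3.7 with the same $\delta$ and $\theta=1$. For the first two, use $\langle g,y\rangle\le\|g\|\|y\|_X$ whenever $g$ has at most $r$ nonzero entries or rank at most $r$. Values $\theta<1$ allow an inexact Top$k$ or SVD.

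The discrete Hilbert transform is $(\mathcal Hu)^k=\sum_{l\ne k}u^l/(k-l)$. A *Hilbert constant* of $X$ is any $H\ge\pi$ such that, for all finitely supported sequences,
$$\sum_{k\in\mathbb Z}\|(\mathcal Hu)^k\|_X^2\le H^2\sum_{k\in\mathbb Z}\|u^k\|_X^2 .$$
Since $\mathcal H$ is antisymmetric, the same $H$ works for $\|\cdot\|_*$.

**Lemma 3.8.** *In Examples 3.1–3.4 one can take $H=O(\log2\delta)$, with an absolute constant.*

The proof is in Appendix E.

## 4 PLM

### 4.1 PLM: Handling Top$k$, Low-Rank and Sign Compressors

The first method to try is $z^{k+1}=z^k-\gamma C(F(z^k))$. Its continuous limit looks promising: formally, $\frac{d}{dt}\frac12\|F\|_X^2=-\langle\dot z,\dot F\rangle\le0$ in our examples. But $C$ is discontinuous, and the discrete method behaves much worse.

**Theorem 4.1.** *Let $C$ be the scaled sign and $0<\gamma L\le2$. There is an $L$-Lipschitz strongly monotone operator, with $d=O(\log\frac4{\gamma L})$ and $\kappa=O(d^2)$, for which this iteration has a nonconstant periodic orbit.*

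A constant step that works for all problems with a large condition number $\kappa$ must therefore satisfy $\gamma L\le e^{-\Omega(\sqrt\kappa)}$. With such a step, halving the distance to the solution takes $e^{\Omega(\sqrt\kappa)}$ iterations.

Our remedy starts from the negative momentum of MASHA, which pulls the iterate towards an old point of geometrically distributed age. We use all old points, with a power-law distribution of ages. For $s\in(0,1)$, define
$$1-(1-\zeta)^s=\sum_{j\ge1}a_j\zeta^j,\qquad\text{that is,}\qquad a_1=s,\quad a_{j+1}=\frac{j-s}{j+1}a_j .$$
These weights are positive and sum to one.

> **Algorithm 1: PLM**
>
> **Parameters:** stepsize $\gamma$, order $s$, number of iterations $K$.
>
> **Initialization:** choose $z^0$ and put $z^j=z^0$ for $j<0$.
>
> **For** $k=0,\dots,K-1$:
> 1. The devices send $F_m(z^k)$ to the server.
> 2. The server broadcasts $g^k=C(F(z^k))$ and stores nothing.
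> 3. Every device computes
> $$z^{k+1}=\sum_{j\ge1}a_jz^{k+1-j}-\gamma g^k. \tag{2}$$

Let $R\ge\|z^0-z^*\|$ and $\bar z^K=\frac1K\sum_{k=1}^Kz^k$.

**Theorem 4.2.** *Let Assumptions 3.5 and 3.7 hold, and let $H$ be a Hilbert constant of $X$. Put*
$$s=\frac{\theta}{8H},\qquad\gamma=\frac\theta{6L},\qquad\varepsilon_K=\frac{70\,\delta LR}{\theta^2K^s}.$$
*Then, for every $K\ge1$:*

- *in case (M), $\frac1K\sum_{k=1}^K\|F(z^k)\|^2\le\varepsilon_K^2$, and for every compact $\mathcal U$,*
$$\max_{u\in\mathcal U}\langle F(u),\bar z^K-u\rangle\le\varepsilon_K\Big(\frac{25\sqrt\delta R}\theta+\max_{u\in\mathcal U}\|u-z^*\|\Big);$$
- *in case (SM), also $\|\bar z^K-z^*\|\le\varepsilon_K/\mu$.*

*The same bounds hold for any initial history with $\sup_{j\le0}\|z^j-z^*\|\le R$.*

The proof, in Appendix D, adds the monotonicity inequalities of all pairs of iterates with suitable weights. The sum pairs the operator values with the messages, plus a correction that is roughly $s/2$ times the Hilbert transform of the messages. In the norm $X$, this correction is harmless once $sH$ is small.

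In case (SM), restarting from $\bar z^K$ with $K=\lceil(140\delta\kappa/\theta^2)^{1/s}\rceil$ halves the distance to the solution. Together with Lemma 3.8, this gives the following.

**Corollary 4.3.** *For Examples 3.1–3.4, the number of messages is at most*

- $(2\delta\kappa)^{O(\log2\delta)}\log\frac1\varepsilon$ *in case (SM), to reduce the distance by a factor $\varepsilon\le\frac12$;*
- $(2\delta LR/\varepsilon)^{O(\log2\delta)}$ *in case (M), to reach residual $\varepsilon\le LR$.*

For a fixed fraction of kept coordinates, these bounds are polynomial and independent of $d$. For Top-1 and the scaled sign they are quasi-polynomial.

### 4.2 PLM: Handling Bare Signs

The scaled sign still transmits the number $\|F(z)\|_1$. This number can be dropped.

**Theorem 4.4.** *Let Assumptions 3.5 and 3.6 (M) hold, and let $\varepsilon\le LR$. Let $p$ be the smallest power of two with $p\ge2\log_2(120dLR/\varepsilon)$. Run Algorithm 1 with $g^k=\operatorname{sign}F(z^k)\in\{\pm1\}^d$ and*
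$$s=\frac1{16p},\qquad K=2^{8p^2},\qquad\gamma=10RK^{-s}.$$
*Then $\frac1K\sum_{k=1}^K\|F(z^k)\|_1\le\varepsilon$.*

In case (SM), one takes $\varepsilon=\mu R/2$ and restarts from $\bar z^K$.

### 4.3 What Cannot Be Improved

The small value of $s$ is forced by the dynamics.

**Theorem 4.5.** *Let $C$ be the scaled sign, $s\in(0,1)$ and $0<\gamma L\le2$. There is an $L$-Lipschitz strongly monotone operator in dimension at most $e^{O(1/s)}\log\frac4{\gamma L}$ for which (2) has a nonconstant periodic solution $(z^k)_{k\in\mathbb Z}$.*

So for problems of dimension at most $d$, with $d$ large, there are absolute constants $c,c'$ with the following properties. If $s=c/\log d$ and $\gamma=1/(6L)$, the averaged residual tends to zero from every bounded history. If $s\ge c'/\log d$, this fails for every step with $e^{-\sqrt d}\le\gamma L\le2$.

Monotonicity between all pairs of points is also essential.

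**Theorem 4.6.** *There is an absolute constant $c>0$ with the following property. Fix $\eta\in(0,\frac14)$ and $T$. Let $d$ be large enough, and let $C$ keep the top $r\le(1-3\eta)d$ coordinates, breaking ties by index. For every deterministic method with access to $z\mapsto C(F(z))$, there is an $L$-Lipschitz operator satisfying (NM) with $\|z^*\|\le R$ such that*
$$\|F(z)\|\ge c\,\eta^{3/2}LR$$
*at each of the first $T$ queries. The output counts as a query.*

Thus, in case (NM), even keeping 99% of the coordinates gives no dimension-free rate. MASHA2 obtains one by using its buffers and occasional uncompressed rounds.

## 5 Conclusion

Top$k$, low-rank and sign messages carry enough information to solve monotone VIs without error feedback. They are much more informative than their contraction parameter suggests. Under the Minty condition, Top$k$ messages do not suffice for deterministic methods.

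Our results concern complexity. The absolute constant in the exponent is large, PLM stores its history, and error feedback has much better guarantees when it is available. The exponent $\log\delta$ is proved necessary only for recursion (2). Whether another method achieves $(\delta\kappa)^{O(1)}$ from the same messages remains open.

# APPENDIX

## A Table of results

The table counts messages without error feedback in case (SM), omitting $\log\frac1\varepsilon$.

| Compressor | Method | Messages | Source |
|---|---|---|---|
| (1), with $1-1/\delta=O(1/\kappa)$ | Extra Gradient | $O(\kappa)$ | [5] |
| worst case in (1) | any | $\Omega\big((\kappa/\sqrt\delta)^{\sqrt\delta/2}\big)$ | [6], Appendix B |
| scaled sign | constant-step descent-ascent | $e^{\Omega(\sqrt\kappa)}$ | Theorem 4.1 |
| Top$k$, low rank, scaled sign | PLM | $(2\delta\kappa)^{O(\log2\delta)}$ | Corollary 4.3 |
| bare signs | PLM | $e^{O(\log^2(2d\kappa))}$ | Theorem 4.4 |

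## B Why contractivity alone is not enough

Chen et al. [6, Theorems 1.3 and 1.7] prove the following for $\kappa_0\ge600$ and unrestricted dimension. Consider normal matrices $G$ whose eigenvalues $\varrho e^{i\phi}$ satisfy $1/\kappa_0\le\varrho\le1$ and $|\phi|\le\pi-\vartheta/2$. Finding $z$ with $\|Gz-b\|\le\|b\|/2$ requires $\Omega(\kappa_0^{\pi/\vartheta})$ products with $G$.

Take $\sin(\vartheta/4)=\delta^{-1/2}$, so that $\pi/\vartheta\ge\sqrt\delta/2$. Factor $G=UA$ in the eigenbasis of $G$, where $U$ has eigenvalues $e^{i\phi/2}$ and $A$ has eigenvalues $\varrho e^{i\phi/2}$.

Identify $\mathbb C^n$ with $\mathbb R^{2n}$. Since $\cos(\phi/2)\ge\delta^{-1/2}$, the map $C=\delta^{-1/2}U$ satisfies (1), and $F(z)=Az-U^{-1}b$ is strongly monotone with $\kappa\le\sqrt\delta\kappa_0$. A message $C(F(z))=\delta^{-1/2}(Gz-b)$ is one product with $G$, and $\|F(z)\|=\|Gz-b\|$. This gives the second row of the table.

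## C Basic Facts

For $s\in(0,1)$, write $(1-\zeta)^{-s}=\sum_{j\ge0}b_j\zeta^j$ and $B(m)=\sum_{j<m}b_j$. The sequence $b_j$ starts at $1$, is convex, and decreases to $0$. The binomial series gives, for $k,m\ge1$,
$$\sum_{j\ge k}a_j=\prod_{j=1}^{k-1}\Big(1-\frac sj\Big)\le k^{-s},\qquad m^s\le B(m)=\prod_{j=1}^{m-1}\Big(1+\frac sj\Big)\le e\,m^s. \tag{3}$$

We use three classical results.

- **Hilbert's inequality.** The norm of $\mathcal H$ on square-summable sequences with values in a Hilbert space is $\pi$.
- **Kirszbraun's theorem.** A Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant.
- **Lipschitz retraction [16].** There is a Lipschitz map from the unit ball of $\ell^2$ onto its unit sphere that fixes the sphere.

## D Proof of the convergence of PLM

### D.1 Two lemmas

Let $(1-\zeta)^{s/2}=\sum_{j\ge0}w_j\zeta^j$. Then $w_0=1$, $w_j<0$ for $j\ge1$, and $\sum_jw_j=0$. Let $W$ be the $K\times K$ lower triangular matrix with entries $w_{k-l}$, and put
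$$S=W^\top W,\qquad V=W^\top W^{-1}.$$
These matrices act on sequences of $K$ vectors, and $S=VW^2$.

**Lemma D.1.** *The matrix $S$ has nonpositive off-diagonal entries and nonnegative row sums.*

*Proof.* For $n\ge1$, the number $c_n=\sum_{j\ge0}w_jw_{j+n}$ is the $n$-th Fourier coefficient of
$$|1-e^{i\omega}|^s=2^{s/2}(1-\cos\omega)^{s/2}=2^{s/2}\sum_{j\ge0}w_j\cos^j\omega .$$
Powers of the cosine have nonnegative Fourier coefficients, so $c_n\le0$. For $k<l$ we have $S_{kl}=\sum_{j=0}^{K-l}w_jw_{j+l-k}\le c_{l-k}$, because the omitted terms are positive.

The vector $v=W\mathbf 1$ is positive and decreasing. Hence
$$(S\mathbf 1)_k=\sum_{j=0}^{K-k}w_jv_{k+j}\ge v_k\sum_{j=0}^{K-k}w_j\ge0.\qquad\square$$

**Lemma D.2.** *Let $Y$ be a finite-dimensional normed space, and suppose that $\mathcal H$ has norm at most $H$ on $\ell^p(\mathbb Z;Y)$. If $sH\le\theta/8$, then $\|V-I\|\le\theta/5$ on $\ell^p(\{1,\dots,K\};Y)$, for every $K$.*

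*Proof.* Fix $t\in(0,1)$. Let $\Lambda$ be convolution on $\mathbb Z$ with the kernel $t^j/j$, $j\ge1$, and let $\Lambda'$ be convolution with the reflected kernel. These operators are bounded and commute. The operator $e^{-s\Lambda/2}$ has kernel $w_jt^j$; denote its $K\times K$ section by $W_t$.

The kernel of $\Lambda-\Lambda'$ is $t^{|j|}/j$ for $j\neq0$. If $P_t$ is the Poisson probability measure on the circle, then
$$t^{|k-l|}=\int(\cos k\omega\cos l\omega+\sin k\omega\sin l\omega)\,dP_t(\omega).$$
Multiplication by a sequence bounded by one is a contraction. Therefore $\|\Lambda-\Lambda'\|\le2H$.

Let $\Pi$ erase all entries with index greater than $K$. On its range, define $T=\Pi e^{-s(\Lambda-\Lambda')/2}\Pi$. Then
$$\|T-I\|\le e^{sH}-1\le\theta/6,\qquad\text{and so}\qquad\|T^{-1}-I\|\le\theta/5 .$$

Lower triangular operators satisfy $\Pi A=\Pi A\Pi$, and upper triangular ones satisfy $A\Pi=\Pi A\Pi$. Consequently,
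$$T=(\Pi e^{-s\Lambda/2}\Pi)(\Pi e^{s\Lambda'/2}\Pi),\qquad T^{-1}=(\Pi e^{-s\Lambda'/2}\Pi)(\Pi e^{s\Lambda/2}\Pi).$$
The last factor preserves support in $\{1,\dots,K\}$. Hence the section of $T^{-1}$ on these indices is $W_t^\top W_t^{-1}$. Letting $t\to1$ proves the claim. $\square$

### D.2 Strongly monotone and monotone cases

We prove Theorem 4.2. Define sequences indexed by $k=1,\dots,K$:
$$\mathbf x_k=z^k-z^*,\quad\mathbf f_k=F(z^k),\quad\mathbf g_k=g^{k-1},\quad\mathbf y_k=\sum_{j\ge k}a_j(z^{k-j}-z^*).$$
Recursion (2) reads $W^2\mathbf x=\mathbf y-\gamma\mathbf g$. By Lemma D.1 and monotonicity,
$$\langle\mathbf f,S\mathbf x\rangle=\sum_k(S\mathbf 1)_k\langle\mathbf f_k,\mathbf x_k\rangle+\sum_{k<l}|S_{kl}|\langle\mathbf f_k-\mathbf f_l,\mathbf x_k-\mathbf x_l\rangle\ge0 .$$
Since $S=VW^2$, we obtain
$$\gamma\langle\mathbf f,V\mathbf g\rangle\le\langle\mathbf f,V\mathbf y\rangle. \tag{4}$$
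This holds for any sequence of messages.

For a sequence, the symbols $\|\cdot\|$, $\|\cdot\|_X$ and $\|\cdot\|_*$ denote the $\ell^2$-sum of the corresponding norms. By (3) and $s\le1/(8\pi)$,
$$\|\mathbf y\|_*\le\rho:=1.05\sqrt\delta\,RK^{1/2-s}.$$

Let $h^k=F(z^k)$ be the vector that the server compresses. Put
$$\mathbf h_k=h^{k-1},\qquad\Phi=\|\mathbf h\|_X,\qquad\Delta=\|\mathbf f-\mathbf h\| .$$
Assumption 3.7 gives $\langle\mathbf h,\mathbf g\rangle\ge\theta\Phi^2$ and $\|\mathbf g\|\le\|\mathbf g\|_*\le\Phi$. Lemma D.2, applied to the dual norm, gives
$$\langle\mathbf f,V\mathbf g\rangle=\langle\mathbf h,\mathbf g\rangle+\langle\mathbf h,(V-I)\mathbf g\rangle+\langle\mathbf f-\mathbf h,V\mathbf g\rangle\ge\tfrac45\theta\Phi^2-\tfrac65\Delta\Phi,$$
$$\langle\mathbf f,V\mathbf y\rangle\le\tfrac65(\Phi+\Delta)\rho .$$
If $\Delta<\Phi$, substituting these bounds into (4) yields
$$\theta\Phi\le\tfrac32\Delta+3\rho/\gamma. \tag{5}$$
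If $\Delta\ge\Phi$, then (5) is trivial.

The sequence $(\mathbf x_1,\mathbf x_2-\mathbf x_1,\dots)$ is the convolution of $\mathbf y-\gamma\mathbf g$ with the coefficients of $(1-\zeta)^{1-s}$, whose absolute values sum to $2$. Its first entry differs from $z^1-z^0$ by a vector of norm at most $R\le\rho$. Hence
$$D:=\Big(\sum_{k=0}^{K-1}\|z^{k+1}-z^k\|^2\Big)^{1/2}\le2\gamma\Phi+3\rho,\qquad\Delta\le LD. \tag{6}$$

With $\gamma=\theta/(6L)$, inequalities (5) and (6) give $\Phi\le45L\rho/\theta^2$ and $\Delta\le18L\rho/\theta^2$. Thus
$$\|\mathbf f\|\le\sqrt\delta(\Phi+\Delta)\le\sqrt K\,\varepsilon_K,$$
which is the residual bound.

By Young's convolution inequality and (3),
$$\|\mathbf x\|\le B(K)(\rho+\gamma\Phi)\le25\sqrt{K\delta}\,R/\theta.$$
Monotonicity gives $\langle F(u),\bar z^K-u\rangle\le\frac1K\sum_k\langle F(z^k),z^k-u\rangle$, so the gap bound follows by Cauchy–Schwarz. In case (SM), average the inequalities $\mu\|z^k-z^*\|\le\|F(z^k)\|$. $\square$

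### D.3 Bare signs

We prove Theorem 4.4. Normalize inner products and $\ell^r$-norms $|\cdot|_r$ by averaging over all $Kd$ scalar entries. Let $p'=p/(p-1)$.

By Lemma E.1 below, $\mathcal H$ has norm at most $2p$ on $\ell^p$. Lemma D.2 with $\theta=1$ then gives $\|V-I\|\le\frac15$ for $|\cdot|_p$. We have $|\mathbf g|_p=1$, and by (3),
$$|\mathbf y|_p\le(1-sp)^{-1/p}RK^{-s}\le0.11\gamma.$$
Hence (4) implies $\langle\mathbf f,\mathbf g\rangle\le\frac13|\mathbf f|_{p'}$.

With a constant history, $z^k=z^0-\gamma\sum_{j<k}b_jg^{k-1-j}$. Each coordinate therefore moves by at most $2\gamma$ in one step, and by at most $\gamma B(K)\le10eR$ overall. This gives $|\mathbf f|_2\le30LR$. Also,
$$F_i(z^{k+1})g_i^k\ge|F_i(z^{k+1})|-2|F_i(z^{k+1})-F_i(z^k)|,$$
so $\langle\mathbf f,\mathbf g\rangle\ge|\mathbf f|_1-4\gamma L$. By Hölder's inequality,
$$|\mathbf f|_1\le4\gamma L+\tfrac13|\mathbf f|_1^{1-2/p}(30LR)^{2/p}.$$

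If $|\mathbf f|_1\ge30LR\,2^{-p/2}$, the last term is at most $\frac23|\mathbf f|_1$, and so $|\mathbf f|_1\le12\gamma L$. Since $K^{-s}=2^{-p/2}$, in both cases $|\mathbf f|_1\le120LR\,2^{-p/2}\le\varepsilon/d$. $\square$

### D.4 Bidirectional compression

Let $F_m$ be $L_m$-Lipschitz, and put $\tilde L^2=\frac1M\sum_mL_m^2$. Give the devices independent unbiased compressors with $\mathbb E\|Q_m(v)\|^2\le q\|v\|^2$.

The server broadcasts $C(h^k)$, where $h^k$ is the estimator of [17]. It starts from $h^0=F(z^0)$. With probability $1-\tau$ it sets $h^{k+1}=F(z^{k+1})$, and otherwise
$$h^{k+1}=h^k+\frac1M\sum_mQ_m\big(F_m(z^{k+1})-F_m(z^k)\big).$$

**Corollary D.3.** *For this variant, the residual bound of Theorem 4.2 holds in expectation, with $L$ replaced in $\gamma$ and $\varepsilon_K$ by*
$$\hat L=L+\tilde L\sqrt{\frac{q-1}{M(1-\tau)}}.$$

*Proof.* The errors $e^k=h^k-F(z^k)$ satisfy
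$$\mathbb E\|e^{k+1}\|^2\le\tau\,\mathbb E\|e^k\|^2+\frac{(q-1)\tilde L^2}M\,\mathbb E\|z^{k+1}-z^k\|^2 .$$
Summing and using the triangle inequality gives $(\mathbb E\Delta^2)^{1/2}\le\hat L(\mathbb ED^2)^{1/2}$. Inequality (5) and the bound on $D$ in (6) hold pathwise, and all second moments are finite by induction. Take $L^2$-norms in both inequalities and finish as before. $\square$

## E Hilbert constants of the compressors

Let $S_p$ denote the Schatten norm. Vectors with the $\ell_p$-norm are treated as diagonal matrices.

**Lemma E.1.** *If $p\ge2$ is a power of two, then $\mathcal H$ has norm at most $2p$ on $\ell^p(S_p)$.*

*Proof.* By the dilation $A\mapsto\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$, it suffices to consider symmetric matrices. Let $n_p$ be the norm in that case.

Write $\{a,b\}=ab+ba$. Let $\mathcal Q$ be convolution with $1/j^2$, $j\ne0$, which has norm at most $\pi^2/3$. For distinct $k,l,m$,
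$$\frac1{(k-l)(k-m)}=\frac1{l-m}\Big(\frac1{k-l}-\frac1{k-m}\Big).$$
Expanding the square with this identity gives, for finitely supported $u$,
$$(\mathcal Hu)^2=\mathcal H\{u,\mathcal Hu\}+\{u,\mathcal Qu\}+\mathcal Q(u^2).$$

If $\|u\|_{2p}=1$, Hölder's inequality gives $\|\mathcal Hu\|_{2p}^2\le2n_p\|\mathcal Hu\|_{2p}+\pi^2$. Thus $n_{2p}\le n_p+\sqrt{n_p^2+\pi^2}$. Starting from $n_2=\pi$, induction gives $n_p\le\pi\cot\frac\pi{2p}\le2p$. $\square$

**Lemma E.2.** *If $\mathcal H$ has norm at most $A$ on $\ell^p(Y)$, with $p\ge4$ and $A\ge1$, then it has norm at most $14A$ on $\ell^2(Y)$.*

*Proof.* Fix $\lambda>0$. Take the maximal dyadic intervals $I$ on which the mean of $\|u^k\|_Y$ exceeds $\lambda/(4A)$. Replace $u$ by its mean on each of them to obtain $v$. Then $u=v+\sum_Iu_I$, where $u_I$ is supported on $I$ and has sum zero, and
$$\|v\|_\infty\le\frac\lambda{2A},\quad\|v\|_1\le\|u\|_1,\quad\sum_I|I|\le\frac{4A\|u\|_1}\lambda,\quad\sum_I\|u_I\|_1\le2\|u\|_1 .$$

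The $\ell^p$ bound shows that $\|\mathcal Hv\|_Y>\lambda/2$ at no more than $2A\|u\|_1/\lambda$ indices. At distance $m>|I|$ from $I$, we have $\|\mathcal Hu_I\|_Y\le|I|\,\|u_I\|_1/m^2$, and these values sum to at most $2\|u_I\|_1$. Counting the tripled intervals separately, we obtain
$$\#\{\|\mathcal Hu\|_Y>\lambda\}\le(2A+12A+8)\|u\|_1/\lambda\le22A\|u\|_1/\lambda .$$

Now split $u$ at height $\lambda/(2A)$. Apply this estimate to the large entries and the $\ell^p$ bound to the others:
$$\#\{\|\mathcal Hu\|_Y>\lambda\}\le\frac{44A}\lambda\sum_{\|u^k\|_Y>\lambda/2A}\|u^k\|_Y+\Big(\frac{2A}\lambda\Big)^p\sum_{\|u^k\|_Y\le\lambda/2A}\|u^k\|_Y^p .$$
Integration against $2\lambda\,d\lambda$ gives $\|\mathcal Hu\|_2^2\le\big(176+\frac8{p-2}\big)A^2\|u\|_2^2$. $\square$

**Proof of Lemma 3.8.** Consider Example 3.2, which contains Example 3.1 as its diagonal case. Split each entry of a sequence as $v=C(v)+v'$. Then
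$$\|C(v)\|=\|v\|_X,\qquad\|v'\|_{S_p}\le n^{1/p}r^{-1/2}\|v\|_X .$$
Conversely, every $y$ satisfies $\|y\|_X\le\|y\|$ and $\|y\|_X\le r^{1/2-1/p}\|y\|_{S_p}$.

Apply Hilbert's inequality to the first part and Lemmas E.1–E.2 to the second. We may then take
$$H=\pi+28p\,\delta^{1/p}.$$
With $p$ the smallest power of two that is at least $\max(4,\ln\delta)$, this is $O(\log2\delta)$.

Up to scaling, the norms in Example 3.3 are dual to the case $r=1$. In Example 3.4, the largest of the blocks' constants is a Hilbert constant. $\square$

## F Periodic orbits

In this appendix $C$ is the scaled sign, and $\Delta$ denotes a difference between two times.

**Lemma F.1.** *Let $z(t),f(t)\in\mathbb R^d$ and $\sigma(t)\in\{\pm1\}^d$ have a common integer period. Suppose that $\sigma_i(t)f_i(t)\ge0$ and $\|f(t)\|_1=A>0$ for all $t$. Suppose also that, for some $\nu\in\{0,1\}$, $\Gamma>0$ and all distinct times in a period,*
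$$\|\Delta f\|^2+\nu\|\Delta z\|^2<\Gamma\langle\Delta f,\Delta z\rangle .$$
*Then there is a strongly monotone $F$ with $\gamma C(F(z(t)))=\sigma(t)$ and Lipschitz constant at most $\bar L=\Gamma d/(\gamma A)$. If $\nu=1$, one can take $\mu\ge\bar L/(2\Gamma^2)$.*

*Proof.* Replace $f$ by $f+\epsilon\sigma$ for a small $\epsilon>0$. The finitely many strict inequalities persist, the signs become exactly $\sigma$, and the $\ell_1$-norm becomes a constant $A'\in[A,2A]$.

The inequalities read $\|\Delta f-\frac\Gamma2\Delta z\|^2<(\frac{\Gamma^2}4-\nu)\|\Delta z\|^2$. Apply Kirszbraun's theorem to $z(t)\mapsto f(t)-\frac\Gamma2z(t)$. The resulting extension of $z(t)\mapsto f(t)$ is $\Gamma$-Lipschitz and strongly monotone with modulus greater than $\nu/\Gamma$. Multiply it by $d/(\gamma A')$. $\square$

### F.1 Proof of Theorem 4.1

**One hexagon.** Let $\psi:\mathbb R\to\mathbb R^3$ be linear between consecutive integers, with $\psi(0)=e_1$, $\psi(1)=e_2$, $\psi(2)=e_3$ and $\psi(t+3)=-\psi(t)$. Then $\|\psi\|_1=1$. Put
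$$G=\frac12\begin{pmatrix}1&-1&-3\\3&1&-1\\1&3&1\end{pmatrix}.$$
On the first three edges, $-G\dot\psi$ equals $(1,1,-1)$, $(1,1,1)$ and $(-1,1,1)$. These sign vectors agree with $\psi$ on its nonzero coordinates.

The form $Q(v)=\langle v,Gv\rangle=\|v\|^2-\frac12(v_1-v_2+v_3)^2$ is invariant under $e_1\mapsto e_2\mapsto e_3\mapsto-e_1$. Moreover,
$$Q\big(a(e_2-e_1)+b(e_3-e_2)-c(e_1+e_3)\big)=2(ab+bc-ac).$$
Take the chord of an arc of parameter length at most $3$ that starts on the first edge. If the arc ends on edge one, two, three or four, then $Q$ equals $0$, $2ab$, $2(a+c-ac)$ or $2$, respectively. Here $a,b,c\in[0,1]$ are the traversed lengths of the edges.

Hence $Q\ge0$ on all chords, and $Q\ge\frac12$ for arc lengths in $[\frac32,3]$.

**Many scales.** In dimension $d=3J+4$, define for integer $t$
$$f(t)=\Big(\tfrac{(-1)^t}2,\ \big(2^j\psi(t/2^j)\big)_{j=0}^J\Big),\qquad z(t)=\Big(\tfrac{(-1)^t}2,\ \big(2^jG\psi(t/2^j)\big)_{j=0}^J\Big).$$
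The period is $6\cdot2^J$. The vector $\sigma(t)=z(t)-z(t+1)$ is a sign vector compatible with $f(t)$, and $A=2^{J+1}-\frac12$.

Take two times at cyclic distance $h\le3\cdot2^J$. Every block contributes nonnegatively to $\langle\Delta f,\Delta z\rangle$. If $h=1$, the first coordinate contributes $1$. Otherwise some $j$ has $h/2^j\in[\frac32,3]$, and that block contributes at least $4^j/2\ge h^2/18$.

Since $\|\Delta f\|^2+\|\Delta z\|^2\le2dh^2$, Lemma F.1 applies with $\nu=1$ and $\Gamma=40d$.

Choose the smallest $J$ for which $\bar L=40d^2/(\gamma A)\le L$. Then $1\le J=O(\log\frac4{\gamma L})$, and minimality gives $\bar L\ge L/3$. Therefore $\kappa\le10^4d^2$. $\square$

### F.2 Proof of Theorem 4.5

**Response to a square wave.** Let $\sigma_N(t)=1$ for $0\le t<N$, and $\sigma_N(t+N)=-\sigma_N(t)$. The series
$$x_N(t)=-\sum_{j\ge0}b_j\sigma_N(t-1-j)$$
converges by Dirichlet's test, and $x_N(t+N)=-x_N(t)$. Abel's theorem, applied to each Fourier mode, gives
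$$x_N(t+1)=\sum_{j\ge1}a_jx_N(t+1-j)-\sigma_N(t).$$

For $0\le t<N$, convexity of $(b_j)$ gives
$$x_N(t)-x_N(t+1)=2\sum_{i\ge0}(-1)^ib_{t+iN}\in[b_t,2b_t].$$
So $x_N$ is maximal at $0$, and for $0\le h\le N$ and all $t$,
$$B(h)\le x_N(0)-x_N(h)\le2B(h),\qquad|x_N(t+h)-x_N(t)|\le2B(h). \tag{7}$$

**One block.** Let $u$ divide $N$, with $N\ge4u$. Put $\phi(t)=(1-|t-u+1|/u)_+$ for $0\le t<N$, and extend it by $\phi(t+N)=-\phi(t)$. The block has $N/u$ coordinates:
$$z_i(t)=x_N(t-iu),\qquad\sigma_i(t)=\sigma_N(t-iu),\qquad f_i(t)=\phi(t-iu).$$
The signs are compatible, $\|f(t)\|_1=1$, and $\|f(t+h)-f(t)\|_1\le\min(2,2h/u)$.

Let $P=\langle\Delta f,\Delta z\rangle$ at lag $h$. It is the sum of two convex combinations, one of the numbers $x_N(m)-x_N(m+h)$ and one of the numbers $x_N(m)-x_N(m-h)$, with $0\le m\le2u-2$.

Put $E=2B(2u-2)$. By (7), $x_N(m)\ge x_N(0)-E$. If $h\le N$, then also $x_N(m+h)\le x_N(0)-B(h)+E$. For $m+h>N$, this follows from $x_N(m+h)=-x_N(m+h-N)\le x_N(N)+E$. Consequently,
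$$P\ge B(h)\mathbf 1_{\{h\le N\}}-6B(2u-2),\qquad|P|\le\frac{4h}uB(h)\ \text{ if }h\le u. \tag{8}$$

**Many blocks.** Let $\ell=\lceil400/s\rceil$. For $j=0,\dots,J$, take a block with $u=2^j$ and $N_j=2^{\min(j+2\ell,\,J+\ell)}$. Multiply its $f$ by $2^{j/\ell}$, except that block $0$ is multiplied by $\ell$. Then $d\le(J+1)4^\ell$ and $A\ge2^{J/\ell}$.

Take a cyclic lag $1\le h\le N_J$. Put $i=\min(J,\lfloor\log_2h\rfloor)$ and $\omega=2^{i/\ell}\le h^s$. We estimate three contributions using (3) and (8).

- All blocks with $\max(0,i-\ell)\le j\le i$ have $h\le N_j$. Their total weight is at least $\ell\omega/2$; if $i<\ell$, block $0$ alone provides this. Their positive terms sum to at least $\ell\omega h^s/2$.
- The negative term in (8) vanishes for $j=0$ and is at most $33\cdot2^{js}$ otherwise. Since $1-2^{-s}\ge s/2$, the weighted negative terms with $j\le i$ sum to at most $66\omega h^s/s$.
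- Blocks with $j>i$ have $h/2^j<2^{i+1-j}$, and $\sum_{j>i}2^{j/\ell}2^{i+1-j}\le3\omega$. Their total contribution is at least $-33\omega h^s$.

Adding these gives $\langle\Delta f,\Delta z\rangle\ge\ell\omega h^s/4$. In addition,
$$\|\Delta f\|\le\|\Delta f\|_1\le2\ell+4\ell\omega+6\omega\le7\ell\omega .$$
Thus $\|\Delta f\|^2\le196\ell\langle\Delta f,\Delta z\rangle$, and Lemma F.1 applies with $\nu=0$ and $\Gamma=200\ell$. It gives
$$\gamma\bar L\le200\ell(J+1)4^\ell2^{-J/\ell}.$$
The right side is at most $\gamma L$ for some $J=O(\ell^2+\ell\log\frac4{\gamma L})$, which gives the stated dimension. $\square$

## G Non-monotone case

We prove Theorem 4.6. By scaling, it suffices to keep $\|F\|\ge1$ at all queries, with $R=5\eta^{-3/2}$ and an absolute Lipschitz constant.

**A nonvanishing field.** Let $\mathcal R$ be the retraction from Appendix C. Put $N(v)=\mathcal R(v)-v$ on the unit ball of $\ell^2$, and $N=0$ outside it. Then $N$ is Lipschitz, $\|N\|\le2$, and $\|v+N(v)\|\ge1$ everywhere.

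**A subspace of spread vectors.** Write $z=(x,y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ with $n_2=\lceil\eta d\rceil$. For large $d$, there is a $2T$-dimensional subspace $E\subset\mathbb R^{n_1}$ in which every $v$ has at least $(1-\eta)n_1\ge r$ coordinates of magnitude at least $\eta\|v\|/\sqrt d$.

Indeed, take the range of an $n_1\times2T$ standard Gaussian matrix $G$. With probability tending to one, $G$ is injective and $\|G\|\le1.1\sqrt{n_1}$. A standard normal variable has magnitude below $1.1\eta$ with probability less than $0.9\eta$. The uniform law of large numbers for slabs then gives the claim for all directions simultaneously. Let $P$ be the orthogonal projector onto $E$.

**The answers.** We build a linear isometry $\iota$ from a growing subspace of $E$ into $\ell^2$. At a query $(x^t,y^t)$, first extend its domain to contain $Px^t$. Put $v=\iota Px^t$, and extend $\iota$ again so that its range contains $N(v)$. Return
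$$C\big(\iota^{-1}(v+N(v)),\,0\big).$$
Each query uses at most two dimensions. After $T$ queries, extend $\iota$ to all of $E$ and put $N_E=\iota^*N\iota$.

**The operator.** Choose $y^*\in\{\pm R/\sqrt{n_2}\}^{n_2}$ such that every $y^t$ has $y_i^ty_i^*\le0$ on at least a quarter of the coordinates. By Hoeffding's inequality, this is possible once $Te^{-n_2/8}<1$.

Let $u(y)$ be $y-y^*$ with each coordinate clipped to $[-R/\sqrt{n_2},R/\sqrt{n_2}]$. Define
$$\chi(y)=\min\Big(1,\frac{2\|u(y)\|}R\Big),\qquad F(x,y)=\Big(Px+\chi(y)N_E(Px),\ \frac{4u(y)}{R^2}\Big).$$
This operator has an absolute Lipschitz constant and vanishes at $z^*=(0,y^*)$, where $\|z^*\|=R$. It satisfies (NM), because
$$\langle F(z),z-z^*\rangle\ge\|Px\|^2-2\chi\|Px\|+\frac{4\|u\|^2}{R^2}\ge(\|Px\|-\chi)^2 .$$

At every query we have $\|u(y^t)\|\ge R/2$, so $\chi(y^t)=1$. The first block of $F$ is therefore the vector used in the answer. It lies in $E$ and has norm at least $1$, so at least $r$ of its coordinates have magnitude at least $\eta/\sqrt d$.

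Every coordinate of the second block has magnitude at most $4/(R\sqrt{n_2})<\eta/\sqrt d$, so none of them is selected. All answers are thus the true values of $C(F(z))$, and $\|F\|\ge1$ at every query. $\square$
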